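# Minimax-Optimal Safe Multi-Objective Reinforcement Learning with Zero Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular multi-objective reinforcement learning in which the policy of every episode must satisfy the safety constraints. Li et al. (2026) proved a smooth Tchebycheff suboptimality gap of $\widetilde O((d/\varrho^\dagger)^2H^3S^{3/2}\sqrt{A/T})$ for this problem. Here $d$ is the number of steps covered by a constraint, and $\varrho^\dagger$ is the margin of a known safe policy. Under the same safety requirement, we obtain
$$\widetilde O\left(\frac{d}{\varrho}\sqrt{\frac{\kappa H^3SA}{T}}+\frac{\kappa d^2H^2SA}{\varrho\,\varrho^\dagger\,T}\right)$$
for every $T$, where $\varrho\ge\varrho^\dagger$ is the unknown Slater margin. The factor $\kappa$ equals $1$ for any number of cumulative constraints and $\min\{n,H\}$ for $n$ stepwise constraints. A lower bound matches both terms up to $\kappa$ and logarithmic factors. For cumulative constraints, this determines the minimax sample complexity in all parameters, with no additional burn-in cost. It also determines the minimax regret of single-objective learning with zero violation, where earlier bounds lose a factor of $\sqrt S$. Our algorithm simulates a primal-dual method on stored observations, reads each observation only once, and uses the simulated returns to certify a policy before executing it.

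## 1. Introduction

In multi-objective reinforcement learning (MORL), a learner trades off several rewards according to a preference vector. Safe MORL adds upper limits on expected costs, either over a whole episode (cumulative safety) or at individual steps (stepwise safety). We consider the requirement of *zero constraint violation*: with high probability, these limits hold in every episode of learning.

Li et al. (2026) showed that this requirement is compatible with sample-efficient learning when one strictly safe policy is known. With $m$ objectives, their algorithm `CSTRL` collects $(m+1)T$ trajectories and has suboptimality gap
$$\widetilde O\left(\frac{d^2}{(\varrho^\dagger)^2}H^3S^{3/2}\sqrt{\frac AT}+\frac{H^2}{\mu T}+\frac\mu T\right),\tag{1}$$
where $\mu$ is the smoothing parameter. Better zero-violation bounds are known for one objective, but their leading terms are linear in $S$ (Yu et al., 2024; Zuo and Stradi, 2026). Liu et al. (2026) obtain $\sqrt S$ for one objective and one constraint, while allowing unsafe episodes. We therefore ask:

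> *How many episodes are necessary and sufficient for MORL when no episode may be unsafe?*

There are three obstacles. First, a policy chosen from the data must be certified before it is executed, and confidence sets for the whole kernel pay an extra factor of $S$ for this. Second, the learner must plan for data-dependent combinations of all rewards and costs, and a direct union bound pays for their number. Third, a safe policy with a small margin permits little exploration per episode.

We propose `RSTRL` (Rehearsed Smooth Tchebycheff RL). It runs a primal-dual method in a simulator made of unused observations. The simulated returns certify the average of the simulated policies. Executing a safe version of that average then refills the simulator where it was drawn down. A chaining argument handles the second obstacle, and a preliminary search for a larger margin handles the third.

**Contributions.** **(i)** `RSTRL` has zero violation and attains the bound in the abstract (Theorem 5 and Corollary 6). Up to logarithms, this improves (1) by a factor of at least $(d/\varrho^\dagger)SH^{3/2}/\sqrt\kappa$ for every $T$. It uses one trajectory per episode, and the bound does not depend on $\mu$. **(ii)** We prove the corresponding regret bound (Theorem 7) and lower bounds for both problems (Theorem 8). They match up to logarithms for cumulative constraints and for a bounded number of stepwise constraints. **(iii)** When no safe policy is known, we reduce the total violation to $\widetilde O(\kappa d^2HSA/\varrho)$ (Theorem 9).

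**Related Work.** Zero violation from a known safe policy was obtained by Liu et al. (2021), sharpened by Bura et al. (2022) and Yu et al. (2024), and extended to adversarial losses by Stradi et al. (2025). Our rule for mixing with the safe policy comes from this line. Zuo and Stradi (2026) introduced the safe search for a larger margin. They proved that $\sqrt T/\varrho+1/(\varrho\varrho^\dagger)$ is the optimal dependence of the regret on $T$ and the two margins. We adopt their two-stage plan and obtain the optimal dependence on $S$, $A$ and $H$ as well. Their result allows adversarial losses, which ours does not.

The table compares gaps after $T$ episodes for cumulative constraints. Logarithms are omitted, and regret bounds are divided by $T$.

| Work | Objectives, constraints | Every episode safe | Gap |
|---|---|---|---|
| Li et al. (2026), leading term | $m,n$ | yes | $H^5S^{3/2}\sqrt{A/T}/(\varrho^\dagger)^2$ |
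| Yu et al. (2024) | $1,1$ | yes | $H^{5/2}S\sqrt{A/T}/\varrho^\dagger+H^5S^3A/((\varrho^\dagger)^2T)$ |
| Zuo and Stradi (2026) | $1,n$ | yes | $H^3S\sqrt{A/T}/\varrho+H^5S^3A/(\varrho\varrho^\dagger T)$ |
| Liu et al. (2026) | $1,1$ | no | $H^{5/2}\sqrt{SA/T}/\varrho$ |
| This paper, upper and lower bounds | $m,n$ | yes | $\min\{H,\ H^{5/2}\sqrt{SA/T}/\varrho+H^4SA/(\varrho\varrho^\dagger T)\}$ |

Several tools are borrowed. Wang (2026) chained increments of optimal values over sparse covers to study unconstrained MORL with a generative model, and our Lemma 12 is a finite-horizon variant of that comparison. The union bound over count profiles is due to Zhang et al. (2024), and Liu et al. (2026) applied it with one constraint. Simulating a learner from queues of logged transitions goes back to Mandel et al. (2016). Limiting one dataset by the counts of another follows Li et al. (2024). The dual update is regularized dual averaging (Xiao, 2010), applied to the Fenchel game for convex MDPs (Zahavy et al., 2021). Our hard instances combine the tree of Domingues et al. (2021) with the margin effects found by Vaswani et al. (2022) and Zuo and Stradi (2026). The main new ingredient is the cycle of simulation, certification and refilling, together with the proof that it needs only $\widetilde O(HSA)$ rounds.

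## 2. Preliminaries

We consider an episodic MDP with $S$ states, $A$ actions, horizon $H$ and known initial distribution $\rho$. A *cell* is a triple $x=(h,s,a)$, and $X:=HSA$ is the number of cells. A visit to $x$ produces an observation consisting of $m$ rewards in $[0,1]$, $n$ costs in $[0,1]$, and a next state. It is drawn independently of the past from an unknown distribution attached to $x$. We write $r_i(x)$ and $c_j(x)$ for the means and $P_x$ for the law of the next state.

**Occupancy Measure.** A *policy* is a finite mixture of Markov policies, one of which is drawn at the start of the episode. Let $\theta^\pi(x)$ be the probability that $\pi$ visits $x$. The values of $\pi$ are $V_i(\pi):=\langle r_i,\theta^\pi\rangle$ and $V_j^c(\pi):=\langle c_j,\theta^\pi\rangle$.

Our algorithm returns an explicit mixture. Li et al. (2026) state their theorem for the Markov policy induced by the true occupancy measure of a mixture. That policy has the same values as the mixture, so our guarantees also hold in their form.

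**Safety Constraints and Safe Policies.** Constraint $j$ covers a known set of $d\in[H]$ steps, and its cost is zero elsewhere. Cumulative safety is the case $d=H$, and stepwise safety is the case $d=1$. Given thresholds $\tau_j\in[0,d]$, we set $\mathrm{Violation}(\pi):=\max_j[V^c_j(\pi)-\tau_j]^+$ and call $\pi$ *safe* if this is zero. As in Li et al. (2026), an episode is safe if the mixture selected for it is safe.

**Assumption 1.** The learner knows a policy $\pi^\dagger$ and a number $\varrho^\dagger>0$ such that $V_j^c(\pi^\dagger)\le\tau_j-\varrho^\dagger$ for all $j$.

The Slater margin $\varrho:=\max_\pi\min_j(\tau_j-V^c_j(\pi))$ is unknown. We define
$$\kappa:=\min\{n,\lceil H/d\rceil\}.$$
The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters, including $m$, $n$ and $1/\delta$. The symbol $\lesssim$ hides universal constants.

**Normalized Signals.** Let $M:=m+n$. For $i\le m$, put $g_i:=r_i/H$. Put $g_{m+j}:=(1-c_j)/d$ on the steps covered by constraint $j$, and $g_{m+j}:=0$ elsewhere. Observations are normalized in the same way. At step $h$, signal $i$ then lies in $[0,\bar g_{i,h}]$, where $\bar g_{i,h}$ is $1/H$, $1/d$ or $0$, and $\sum_h\bar g_{i,h}=1$.

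For a weight vector $w$, write $g_w:=\sum_iw_ig_i$ and $\bar g_{w,h}:=\sum_iw_i\bar g_{i,h}$. Let $v(\pi)\in[0,1]^M$ be the vector of expected total signals. For a function $\Phi$ on $\mathbb R^M$, we abbreviate $\Phi(v(\pi))$ to $\Phi(\pi)$. Define
$$\Gamma(v):=\max_j\{1-\tau_j/d-v_{m+j}\}.$$
Then $\mathrm{Violation}(\pi)=d\,\Gamma^+(\pi)$ and $\min_\pi\Gamma(\pi)=-\varrho/d$.

A *baseline* is a pair $(\pi^0,\zeta)$ with $\Gamma(\pi^0)\le-\zeta<0$, which forces $\zeta\le1$. Given a baseline and $\omega\ge0$, the policy $\mathrm{Mix}(\nu,\omega)$ follows $\nu$ with probability $\zeta/(\zeta+\omega)$ and follows $\pi^0$ otherwise.

## 3. Scalarization of Multiple Objectives

Let $V_i^*$ be the largest value of $V_i$ over safe policies. For a preference $\lambda$ in the simplex $\Delta_m$ and parameters $\mu>0$ and $\iota\in(0,1]$, Li et al. (2026) use the scalarization
$$\mathrm{STCH}(\pi):=\mu\ln\sum_{i=1}^m\exp\left(\frac{\lambda_i(V_i^*+\iota-V_i(\pi))}{\mu}\right).$$
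We also allow $\mu=0$, interpreted as the limiting maximum.

**Performance Metric.** For a safe policy $\pi$, let $\mathrm{SubOpt}(\pi):=\mathrm{STCH}(\pi)-\min_{\pi'\text{ safe}}\mathrm{STCH}(\pi')$. This quantity lies in $[0,H]$.

We will reduce each task to minimizing a function of the following kind over all policies.

**Definition 2.** A *loss* is a convex function $\Phi:\mathbb R^M\to\mathbb R$ that is nonincreasing in each coordinate and $1$-Lipschitz for $\|\cdot\|_\infty$. Let $\mathrm{Gap}_\Phi(\nu):=\Phi(\nu)-\min_\pi\Phi(\pi)$. The loss is *calibrated* if $\Gamma^+(\nu)\le3\,\mathrm{Gap}_\Phi(\nu)$ for every policy $\nu$.

The function $\Gamma$ is a calibrated loss because its minimum over policies is negative. Other examples come from an exact penalty.

**Proposition 3.** Let $(\pi^0,\zeta)$ be a baseline.

(a) If $\Gamma^+(\nu)\le\omega$, then $\mathrm{Mix}(\nu,\omega)$ is safe, and its value vector is within $\omega/\zeta$ of $v(\nu)$ in $\|\cdot\|_\infty$.

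(b) Let $f$ be a loss and let $f^*$ be its minimum over safe policies. Then $\Phi_f:=\frac\zeta3f+\frac23\Gamma^+$ is a calibrated loss, and $|f(\nu)-f^*|\le3\,\mathrm{Gap}_{\Phi_f}(\nu)/\zeta$ for every $\nu$.

For a loss $\Phi$, let $\psi(w):=\sup_v\{-\langle w,v\rangle-\Phi(v)\}$. Monotonicity and the Lipschitz bound make $\psi$ infinite outside $\mathcal W:=\{w\ge0:\|w\|_1\le1\}$. Fenchel duality gives
$$\Phi(v)=\max_{w\in\mathcal W}\{-\langle w,v\rangle-\psi(w)\}.\tag{2}$$

## 4. Safe Multi-Objective RL

The core of `RSTRL` is the subroutine `Rehearse`. Its inputs are a calibrated loss $\Phi$, a baseline $(\pi^0,\zeta)$, a confidence level $\delta$, and a number $K\ge\kappa X$ of simulated episodes, which we call *rehearsals*.

Let $C_0,C_1,C_2$ be sufficiently large universal constants, chosen in this order. Let $J\ge0$ be the least integer with $2^{-J}\le\sqrt{\kappa X/K}$, and set
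$$\eta:=2^{-J},\qquad L:=\lceil C_0\ln(2MXK/\delta)\rceil,\qquad \beta:=C_1\kappa L^3/\eta,\qquad \mathcal E:=C_2L^4\sqrt{\kappa XK}.$$
The subroutine keeps a *planning store* and an *audit store*. Each holds a list of observations for every cell and is initially empty.

**Optimistic model.** Let $N(x)$ be the number of planning observations at $x$. Let $B(x)$ be the largest power of two not exceeding $\min\{N(x),K\}$. Let $\widehat g(x)$ and $\widehat P_x$ be the empirical estimates from the first $B(x)$ planning observations. If $N(x)=0$, we set $B(x)$, $\widehat g(x)$ and $\widehat P_x$ to zero.

Put $q(x):=\min\{1,\beta/B(x)\}$. For a weight vector $z$, the optimistic model has
$$\text{reward }\ \widehat g_z(x)+30q(x)\qquad\text{and kernel }\ (1-q(x))\widehat P_x.\tag{3}$$
The missing probability mass ends the episode.

**Sparse weights.** A draw from $w\in\mathcal W$ returns index $i$ with probability $w_i$ and returns nothing with the remaining probability. Let $Q_l:=32L4^l$. The random vector $\mathrm{Sp}_l(w)$ records, for $i\le m$, the fraction of $Q_l$ independent draws that equal $i$. For $i>m$, it records the same fraction among $\lceil H/d\rceil Q_l$ independent draws.

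**Dual update.** Let $\mathcal H(w):=\ln(M+1)+\sum_{i=0}^Mw_i\ln w_i$, where $w_0:=1-\|w\|_1$. If the earlier rehearsals of the current phase returned $G_1,\dots,G_{t-1}$, the next weight is
$$w_t:=\arg\min_{w\in\mathcal W}\Big\{\sum_{s<t}\langle w,G_s\rangle+t\psi(w)+\sqrt t\,\mathcal H(w)\Big\}.\tag{4}$$

> **Subroutine 1: `Rehearse`.** Run phases $p=1,2,\dots$ until $K$ rehearsals have been made.
>
> 1. Build the model (3) from the planning store.
> 2. Make rehearsals as follows, stopping after a blocked rehearsal or after the $K$-th rehearsal overall.
>    - Compute $w$ by (4), draw $z=\mathrm{Sp}_J(w)$, and compute a deterministic optimal policy $\pi$ for (3) by backward induction.
>    - Simulate $\pi$ from $s_1\sim\rho$. At each cell $x$, read the first audit observation that has never been read. If $(N(x)-2L)^+$ observations have already been read at $x$, counting all phases, the rehearsal is *blocked* and stops.
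>    - Let $G\in[0,1]^M$ be the total simulated signal, or $G=0$ if the rehearsal was blocked.
> 3. Let $t_p$ be the number of rehearsals in this phase, $\nu_p$ the uniform mixture of their policies, and $\widehat v_p$ the mean of their returns. Set
> $$\omega_p:=\Gamma^+(\widehat v_p)+2\sqrt{L/t_p},\qquad \ell_p:=\lceil16t_p(1+\omega_p/\zeta)\rceil.$$
> 4. Execute $\sigma_p:=\mathrm{Mix}(\nu_p,\omega_p)$ for $5\ell_p$ real episodes. Put the first $\ell_p$ in the planning store and the other $4\ell_p$ in the audit store. Halt with failure if some cell has fewer than $N(x)-2L$ audit observations, read or unread.
>
> **Return** the uniform mixture $\bar\nu$ of the $K$ rehearsed policies and the mean $\bar v$ of their returns.

**Proposition 4.** With probability at least $1-\delta$, `Rehearse` does not fail, and the following hold.

(a) Every executed policy is safe.

(b) $\sum_pt_p\mathrm{Gap}_\Phi(\nu_p)\le\mathcal E$ and $\sum_pt_p\omega_p\le\mathcal E$.

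(c) $\mathrm{Gap}_\Phi(\bar\nu)\le\mathcal E/K$ and $\|\bar v-v(\bar\nu)\|_\infty\le\mathcal E/K$.

(d) The number of real episodes lies between $K$ and $85(K+\mathcal E/\zeta)$.

For $\alpha\in(0,1]$, let $\mathrm{Solve}(\Phi,\alpha)$ denote a call with the least $K\ge\kappa X$ such that $\mathcal E/K\le\alpha$. Then $K=\widetilde O(\kappa X/\alpha^2)$, and the number of episodes is
$$\widetilde O\left(\frac{\kappa X}{\alpha^2}+\frac{\kappa X}{\alpha\zeta}\right).\tag{5}$$

> **Algorithm 1: `RSTRL`.** The target accuracy is $\varepsilon$, and $\bar\varepsilon:=\varepsilon/H$. The $j$-th call to Solve uses confidence level $\delta/(2j^2)$.
>
> 1. **Margin search.** With baseline $(\pi^\dagger,\varrho^\dagger/d)$, call $\mathrm{Solve}(\Gamma,\alpha)$ for $\alpha=\frac12,\frac14,\dots$ until $\Gamma(\bar v)\le-4\alpha$. From then on, use the baseline $\pi^0:=\bar\nu$ with $\zeta:=-\Gamma(\bar v)-\alpha$.
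> 2. **Reference values.** For each $i$ with $\lambda_i>\bar\varepsilon/4$, call $\mathrm{Solve}(\Phi_{f_i},\alpha_i)$ with $f_i(v):=-v_i$ and $\alpha_i:=\zeta\bar\varepsilon/(16\lambda_i)$, and set $y_i:=\bar v_i$. Set $y_i:=0$ for the other objectives.
> 3. **Scalarized problem.** Let
> $$f(v):=\frac\mu H\ln\sum_{i=1}^m\exp\left(\frac{\lambda_i(Hy_i+\iota-Hv_i)}\mu\right).$$
> Call $\mathrm{Solve}(\Phi_f,\alpha)$ with $\alpha:=\zeta\bar\varepsilon/12$, and return $\widehat\pi:=\mathrm{Mix}(\bar\nu,3\alpha)$.

**Theoretical Results.** Our main theorem covers the whole range of accuracies.

**Theorem 5 (Sample complexity and safety of `RSTRL`).** Suppose Assumption 1 holds. Let $\lambda\in\Delta_m$, $\mu\ge0$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every executed policy is safe, $\widehat\pi$ is safe, $\mathrm{SubOpt}(\widehat\pi)\le\varepsilon$, and the total number of episodes is
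$$\widetilde O\left(\frac{\kappa d^2H^3SA}{\varrho^2\varepsilon^2}+\frac{\kappa d^2HSA}{\varrho\,\varrho^\dagger}\right).$$

For a budget of $T$ episodes, run Stage 1 once and repeat Stages 2 and 3 with $\varepsilon=H,H/2,H/4,\dots$. Return the last completed output, or $\pi^\dagger$ if there is none.

**Corollary 6 (Suboptimality gap of `RSTRL`).** With probability at least $1-\delta$, this procedure executes and returns only safe policies, and
$$\mathrm{SubOpt}(\widehat\pi)\le\widetilde O\left(\min\left\{H,\ \frac d\varrho\sqrt{\frac{\kappa H^3SA}T}+\frac{\kappa d^2H^2SA}{\varrho\,\varrho^\dagger\,T}\right\}\right)\le\widetilde O\left(\frac d{\sqrt{\varrho\varrho^\dagger}}\sqrt{\frac{\kappa H^3SA}T}\right).$$

The executed policies themselves also converge. For a known loss $f$, define $\mathrm{Reg}(T):=H\sum_{t=1}^T(f(\pi^t)-f^*)$, where $\pi^t$ is the policy of episode $t$. The choice $f(v)=-v_1$ gives the usual regret of a constrained MDP. Linear scalarizations, and Tchebycheff scalarizations with a given reference point, are also covered.

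**Theorem 7 (Regret).** Suppose Assumption 1 holds. Run Stage 1, followed by `Rehearse` with loss $\Phi_f$, $K=\max\{T,\kappa X\}$ and confidence level $\delta/6$. Stop after $T$ episodes in total. With probability at least $1-\delta$, every episode is safe and
$$\mathrm{Reg}(T)\le\widetilde O\left(\frac d\varrho\sqrt{\kappa H^3SAT}+\frac{\kappa d^2H^2SA}{\varrho\,\varrho^\dagger}\right).$$

## 5. Lower Bounds

Both terms are necessary already for one objective and one constraint. In that case $\mathrm{SubOpt}(\pi)=V_1^*-V_1(\pi)$ for every $\mu$.

**Theorem 8 (Minimax lower bounds).** Let $S\ge16$, $A\ge2$, $H\ge4\log_2S$, $d\in[H]$ and $0<\varrho^\dagger\le\varrho\le d/8$. Consider all instances with these parameters and $m=n=1$. The learner may know $\varrho$ and the exact cost of $\pi^\dagger$.

(a) Let $0<\varepsilon\le H/16$. Suppose that on every such instance, with probability at least $3/4$, an algorithm executes only safe policies and returns a safe policy with gap at most $\varepsilon$ within $T$ episodes. Then
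$$T\gtrsim\frac{d^2H^3SA}{\varrho^2\varepsilon^2}+\frac{d^2HSA}{\varrho\,\varrho^\dagger}.$$

(b) Suppose that on every such instance, with probability at least $3/4$, an algorithm is safe for $T$ episodes and has regret at most $\mathcal R$ for $f(v)=-v_1$. Then
$$\mathcal R\gtrsim\min\left\{HT,\ \frac d\varrho\sqrt{H^3SAT}+\frac{d^2H^2SA}{\varrho\,\varrho^\dagger}\right\}.$$

## 6. Extensions

Li et al. (2026) also consider two weaker forms of prior knowledge, and `RSTRL` adapts to both.

**Theorem 9.** Each statement holds with probability at least $1-\delta$.

(a) Suppose $\pi^\dagger$ is known but its margin $\varrho^\dagger>0$ is not. Then the conclusions of Theorem 5 hold with $\widetilde O(d^2/(\varrho^\dagger)^2)$ additional episodes.

(b) Suppose $\varrho>0$ but no safe policy is known. Run Stage 1 with $\sigma_p:=\nu_p$ and $\ell_p:=16t_p$. The violations in Stage 1 sum to $\widetilde O(\kappa d^2HSA/\varrho)$, and all later episodes are safe. The algorithm returns a safe policy with gap at most $\varepsilon$ after $\widetilde O(\kappa d^2H^3SA/(\varrho\varepsilon)^2)$ episodes.

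For comparison, the total violation bound of Li et al. (2026) in setting (b) is $\widetilde O(d(H^4S^2A+nd^2)/\varrho^2)$.

## 7. Theoretical Analysis

We outline the proof of Proposition 4, from which the upper bounds follow. Complete proofs of all results are in the appendices.

Index the rehearsals by $k\in[K]$, with weights $w_k$, policies $\pi_k$ and returns $G_k$. Let $\pi^*$ minimize $\Phi$. The dual update and the concentration of simulated returns give
$$\sum_pt_p\mathrm{Gap}_\Phi(\nu_p)\le\underbrace{\sum_k\langle w_k,v(\pi^*)-v(\pi_k)\rangle}_{\mathrm{(I)}}+\underbrace{\sum_k\langle w_k,v(\pi_k)-G_k\rangle}_{\mathrm{(II)}}+\underbrace{3L\sum_p\sqrt{t_p}}_{\mathrm{(III)}}.\tag{6}$$

**Bounding Term (I).** We approximate $w_k$ at scales $2^{-l}$. The logarithm of the number of approximants grows like $\kappa4^l$, while the squared increments of the optimal values shrink like $4^{-l}$. Every scale therefore contributes the same amount. A union bound over count profiles handles the dependence of the optimistic values on the data (Lemma 14).

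**Bounding Terms (II) and (III).** Term (II) is a martingale plus at most one unit per phase, so both terms are controlled by the number of phases. After each phase, the quota at a cell is about four times the number of rehearsals that have visited it, or more. The cell can block again only after that number has doubled, apart from $O(L)$ initial blocks. Hence there are $O(XL)$ phases (Lemma 13).

**Safety.** Each audit observation is fresh when it is read. Thus $\widehat v_p$ is a Monte Carlo estimate of $v(\nu_p)$, and its error has no polynomial dependence on $S$, $m$ or $n$. The quota is defined by planning counts because the size of the audit store would reveal information about its unread entries.

## 8. Conclusion

For cumulative constraints, we have determined the minimax sample complexity and regret of learning with zero violation up to logarithmic factors. The margin of the given safe policy affects only an additive term that does not depend on the target accuracy. Two questions remain open here. For many stepwise constraints, our sample complexity bounds differ by the factor $\min\{n,H\}$. We also assume that the preference is given in advance, and we do not improve the preference-free theorem of Li et al. (2026).

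## Appendix A. Proof of Proposition 3

By convexity, $\Gamma(\mathrm{Mix}(\nu,\omega))\le(\zeta\omega-\omega\zeta)/(\zeta+\omega)=0$. The value vector moves by at most $\omega/(\zeta+\omega)\le\omega/\zeta$. This proves (a).

Since $\zeta\le1$, the function $\Phi_f$ is a loss. Part (a) with $\omega=\Gamma^+(\nu)$ gives $f(\nu)-f^*\ge-\Gamma^+(\nu)/\zeta$. Therefore
$$\Phi_f(\nu)-\tfrac\zeta3f^*=\tfrac\zeta3(f(\nu)-f^*)+\tfrac23\Gamma^+(\nu)\ge\tfrac13\Gamma^+(\nu).$$
The left side vanishes at a safe minimizer of $f$, so it equals $\mathrm{Gap}_{\Phi_f}(\nu)$. This proves calibration and the upper bound on $f(\nu)-f^*$. The lower bound follows from $f(\nu)-f^*\ge-\Gamma^+(\nu)/\zeta$ and calibration. ∎

## Appendix B. Proof of Proposition 4

The choice of $C_0$ ensures that $J+1$, $2+\log_2K$ and $1+\ln(M+1)$ are at most $L$. The failure probabilities below sum to $O(MXK^2L^2e^{-L})$, which is at most $\delta$. We say that an event holds *with high probability* when its failure is counted in this sum.

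### B.1 Lemmas

For a function $u$ on cells, let $\|u\|_*:=\sum_h\max_{s,a}|u(h,s,a)|$. Changing a reward by $u$ changes every value and every optimal value by at most $\|u\|_*$. Let $\mathcal Z_l$ be the set of all possible outputs of $\mathrm{Sp}_l$.

**Lemma 10.** Every $z\in\mathcal Z_l$ satisfies $\|z\|_1\le2$, and $\ln|\mathcal Z_l|\lesssim\kappa L^24^l$. Fix $w\in\mathcal W$ and a table $g'$ with $0\le g'_i(h,s,a)\le\bar g_{i,h}$. With probability at least $1-4Xe^{-L}$, the vector $z=\mathrm{Sp}_l(w)$ satisfies $\|g'_z-g'_w\|_*\le2^{-l}$. In particular, some $z\in\mathcal Z_l$ satisfies this bound.

*Proof.* The objective block and the constraint block of $z$ each have mass at most one. With $Q':=\lceil H/d\rceil Q_l$, counting gives
$$|\mathcal Z_l|\le(m+1)^{Q_l}\min\{(n+1)^{Q'},(Q'+1)^n\},$$
which proves the size bound.

At a cell of step $h$, the constraint block contributes an average of $Q'$ independent variables in $[0,1/d]$ with second moment at most $\bar g_{w,h}/d$. We have $dQ'\ge HQ_l$. By Bernstein's inequality, with probability at least $1-2e^{-L}$, this average differs from its mean by at most
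$$\sqrt{2\bar g_{w,h}L/(HQ_l)}+L/(HQ_l).$$
The same bound holds for the objective block, with $(H,Q_l)$ in place of $(d,Q')$. Take a union bound over cells and blocks. Since $\sum_h\sqrt{\bar g_{w,h}}\le\sqrt H$, the total error is at most $2\sqrt{2L/Q_l}+2L/Q_l\le2^{-l}$. ∎

**Lemma 11.** Let $\varphi(y):=y+\gamma y^2$ with $\gamma>0$, and let $D$ be a function on states with $\gamma\|D\|_\infty\le1/16$. Let $\widehat p$ be the empirical distribution of $B$ independent draws from $p$. Then $\mathbb E\exp(\gamma B\xi/2)\le2$ for each of
$$\xi=[\varphi(pD)-\widehat p\,\varphi(D)]^+\qquad\text{and}\qquad\xi=[\varphi(\widehat pD)-p\,\varphi(D)]^+.$$

*Proof.* Put $Z:=D-pD$, so that $\gamma|Z|\le1/8$. We have $\varphi(D)-\varphi(pD)=bZ+\gamma Z^2$, where $b:=1+2\gamma\,pD\in[7/8,9/8]$. With $y:=-\gamma bZ/2$,
$$\exp\left(-\tfrac\gamma2(bZ+\gamma Z^2)\right)\le e^{y-y^2}\le1+y.$$
The right side has mean one. Independence and $e^{t^+}\le1+e^t$ give the first claim.

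For the second claim,
$$\varphi(\widehat pD)-p\,\varphi(D)=(1+\gamma\,\widehat pD+\gamma\,pD)\,\widehat pZ-\gamma\,pZ^2.$$
The coefficient of $\widehat pZ$ lies in $[7/8,9/8]$, so $\xi\le[\frac98\widehat pZ-\gamma\,pZ^2]^+$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $p\exp(\frac9{16}\gamma Z)\le\exp(\frac12\gamma^2pZ^2)$. We conclude as before. ∎

The next lemma is deterministic. Its kernels may be substochastic, and all value functions vanish at step $H+1$. A kernel row at step $h$ acts on functions at step $h+1$. For $\Lambda>0$, define
$$\gamma_l:=\frac{\eta4^l}{16\Lambda},\qquad\varphi_l(y):=y+\gamma_ly^2.$$
For $l\le J$, every function bounded by $\Lambda2^{-l}$ meets the condition of Lemma 11 with $\gamma=\gamma_l$.

**Lemma 12.** Let $\mathsf P,\mathsf P'$ be kernels and let $r^0,\dots,r^J$ be rewards. Let $V^l$ be the optimal value function of $(\mathsf P,r^l)$. Put $r^{-1}:=0$, $V^{-1}:=0$ and $D^l:=V^l-V^{l-1}$. Let $\pi$ be a deterministic policy that is greedy for $(\mathsf P,r^J)$ at every state and step. Write $\langle u\rangle$ for the expected sum of $u$ along an episode of $\pi$ under $\mathsf P'$.

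Suppose that, for $0\le l\le J$ and some functions $b_l\ge0$,
$$\|D^l\|_\infty\le\Lambda2^{-l},\qquad\langle|r^l-r^{l-1}|\rangle\le\Lambda2^{-l},\qquad\varphi_l(\mathsf P_xD^l)\le\mathsf P'_x\varphi_l(D^l)+b_l(x)\ \text{ for all }x.$$
Then
$$\rho V_1^J\le\langle r^J\rangle+2\sum_l\langle b_l\rangle+2\Lambda(J+1)\eta.$$

*Proof.* Consider only cells $x=(h,s,\pi_h(s))$. Let $u_l(x):=V_h^l(s)-r^l(x)-\mathsf P_xV^l\ge0$. Then $u_{-1}=u_J=0$, and
$$\Delta_l(x):=D_h^l(s)-\mathsf P_xD^l=(r^l-r^{l-1}+u_l-u_{l-1})(x).$$
Both $D_h^l(s)$ and $\mathsf P_xD^l$ are bounded by $\Lambda2^{-l}$ in absolute value. Hence
$$\varphi_l(D^l_h(s))\le\varphi_l(\mathsf P_xD^l)+\Delta_l(x)+\tfrac{\eta2^l}8|\Delta_l(x)|.$$
Apply the third hypothesis and unroll this inequality under $(\pi,\mathsf P')$. Since $y\le\varphi_l(y)$ and $\varphi_l(0)=0$, we obtain
$$\rho D^l_1\le\langle\Delta_l\rangle+Y_l,\qquad Y_l:=\langle b_l\rangle+\tfrac{\eta2^l}8\langle|\Delta_l|\rangle.\tag{7}$$

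Let $Y:=\sum_lY_l$. Summing (7) over the levels above $l$ gives
$$-\Lambda2^{-l}\le\langle r^J-r^l\rangle-\langle u_l\rangle+Y.$$
Therefore $\langle u_l\rangle\le2\Lambda2^{-l}+Y$, and it follows that $\langle|\Delta_l|\rangle\le7\Lambda2^{-l}+2Y$. Since $\sum_l\eta2^l\le2$, we get
$$Y\le\sum_l\langle b_l\rangle+\Lambda(J+1)\eta+Y/2.$$
Finally, summing (7) over all levels gives $\rho V_1^J\le\langle r^J\rangle+Y$. ∎

**The ideal run.** For every cell, draw in advance two independent infinite sequences of i.i.d. observations, called the *planning tape* and the *audit tape*. Successive visits by planning episodes reveal successive entries of the planning tape. Audit episodes use the audit tape in the same way and have their own random bits.

The *ideal run* omits the audit episodes and the failure test. Its rehearsals read the audit tapes directly, subject to the same quota $(N(x)-2L)^+$. Unless the real run fails, the two runs make identical rehearsals and planning episodes, and they select the same $\sigma_p$ and $\ell_p$.

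In the ideal run, an audit entry is independent of the past when it is read. For the analysis, we complete each blocked rehearsal with independent observations that the algorithm never sees. Given the past and $\pi_k$, the $k$-th completed rehearsal is then distributed as a true episode of $\pi_k$. Let $G_k^\circ$ be its return, so that $G_k=G_k^\circ$ unless it was blocked. Write $\theta_k:=\theta^{\pi_k}$, and let $B_k$ and $q_k$ be the quantities in force at rehearsal $k$.

**Lemma 13.** With high probability, the real run does not fail, and the following hold.

(i) $\|\widehat v_p-v(\nu_p)\|_\infty\le2\sqrt{L/t_p}$ for every phase $p$.

(ii) There are at most $6XL$ phases, and hence $\sum_p\sqrt{t_p}\le\sqrt{6XLK}$.

(iii) $\sum_{k:B_k(x)=B}\theta_k(x)\le6B+5L$ for every cell $x$ and every $B\ge0$.

(iv) $\sum_k\langle w_k,v(\pi_k)-G_k\rangle\le\sqrt{KL}+\sqrt{6XLK}$.

*Proof.* Let $I_j$ be adapted indicators with conditional means $p_j$. Ville's inequality applies to the supermartingales $\exp\sum_j(sI_j-(e^s-1)p_j)$ for $s=\pm1$. Thus, with probability at least $1-2e^{-L}$, all partial sums satisfy
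$$\sum I_j\le2\sum p_j+L,\qquad\sum p_j\le2\sum I_j+2L.\tag{8}$$

Fix a cell $x$. Let $N_p$ be its planning count after phase $p$, and let $W_p:=\sum_{p'\le p}\ell_{p'}\theta^{\sigma_{p'}}(x)$. In the real run, rehearsals read only entries that have already been revealed, so (8) applies to the planning episodes and to the audit episodes. It shows that the audit count is at least $2W_p-L\ge N_p-2L$. After a union bound over cells, the run does not fail.

We now work in the ideal run. We apply (8), at every cell, to the planning visits and to the visits of completed rehearsals from every starting index. The Azuma–Hoeffding inequality also gives, for every interval $I\subseteq[K]$,
$$\Big\|\sum_{k\in I}(G_k^\circ-v(\pi_k))\Big\|_\infty\le\sqrt{|I|L},\qquad\text{and}\qquad\sum_{k=1}^K\langle w_k,v(\pi_k)-G_k^\circ\rangle\le\sqrt{KL}.$$
A phase contains at most one blocked rehearsal, which proves (i). The number of phases is at most $\sum_p\sqrt{t_p}$, so (iv) will follow from (ii).

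Let $R_p$ be the number of completed rehearsals in phases $1,\dots,p$ that visit $x$. Let $U_p$ be the sum of $\theta_k(x)$ over the rehearsals of these phases. The definition of $\ell_p$ gives $W_p\ge16U_p$. By (8),
$$N_p\ge8U_p-L\ge4R_p-5L.\tag{9}$$
Suppose phase $p$ is blocked at $x$. Every entry read at $x$ corresponds to a visit, so $R_p\ge N_{p-1}-2L\ge4R_{p-1}-7L$. The blocked visit also gives $R_p\ge R_{p-1}+1$. After $4L$ blocks at $x$, each further block at $x$ therefore doubles the visit count. Since $R_p\le K$, there are at most $5L$ blocks at $x$. Every phase but the last ends in a block, and the Cauchy–Schwarz inequality completes (ii).

In phase $p$, every rehearsal that visits $x$, except possibly the last, reads an entry there. Hence $R_p-R_{p-1}\le N_{p-1}+1$. By (8) and (9),
$$U_p\le U_{p-1}+2(N_{p-1}+1)+2L\le3N_{p-1}+5L.$$
Also $U_p\le K$. In the last phase $p$ that uses batch size $B$ at $x$, we have $\min\{N_{p-1},K\}\le2B$. This proves (iii). ∎

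**Lemma 14.** With high probability,
$$\sum_{k=1}^K\Big(\max_\pi\langle w_k,v(\pi)\rangle-\langle w_k,v(\pi_k)\rangle\Big)\lesssim L^4\sqrt{\kappa XK}.$$

*Proof.* Let $z_k$ be the sparse weight of rehearsal $k$. Let $\overline V_k$ be the optimal value, from $\rho$, of the model (3) used in that rehearsal.

*Step 1: rewards and chains.* By Hoeffding's inequality, $|\widehat g_i-g_i|\le\bar g_{i,h}\sqrt{L/B}$ for all signals, cells and positive batch sizes. If $q<1$, then $\sqrt{L/B}\le\eta+L/(\eta B)\le\eta+q$. If $q=1$, the error is at most $\bar g_{i,h}$. Thus, for $z\ge0$ with $\|z\|_1\le2$,
$$|\widehat g_z(x)-g_z(x)|\le\eta\,\bar g_{z,h}+2q(x),\qquad\text{where }\sum_h\bar g_{z,h}\le2.\tag{10}$$

By Lemma 10, $\|g'_{z_k}-g'_{w_k}\|_*\le\eta$ for every $k$, both for $g'=g$ and for the current estimate $g'=\widehat g$. For either table, put $z^J:=z_k$. For $l<J$, choose $z^l\in\mathcal Z_l$ with $\|g'_{z^l}-g'_{w_k}\|_*\le2^{-l}$. This chain satisfies
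$$\|g'_{z^0}\|_*\le2,\qquad\|g'_{z^l}-g'_{z^{l-1}}\|_*\le3\cdot2^{-l}\quad(1\le l\le J).\tag{11}$$
Below, $\mathcal Z_{-1}$ denotes a single symbol whose value function is zero.

*Step 2: optimism.* Take $\Lambda=3$. For $(z,z')\in\mathcal Z_l\times\mathcal Z_{l-1}$, let $D$ be the difference of the true optimal value functions for $z$ and $z'$, clipped to $[-\Lambda2^{-l},\Lambda2^{-l}]$. These functions are deterministic. Lemma 11, Markov's inequality and a union bound give
$$\varphi_l(P_xD)-\widehat P_x\varphi_l(D)\lesssim\frac{\kappa L^24^l}{\gamma_lB}\lesssim\frac{\kappa L^2}{\eta B}$$
for all levels, pairs, cells and positive batch sizes $B$. When $q(x)<1$, the choice of $C_1$ makes the left side at most $q(x)/L$. Since $|\varphi_l(P_xD)|\le6\cdot2^{-l}$, every cell satisfies
$$\varphi_l(P_xD)\le(1-q(x))\widehat P_x\varphi_l(D)+b_l(x),\qquad b_l:=(1/L+6\cdot2^{-l})\,q.$$
Note that $\sum_lb_l\le13q$.

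Apply Lemma 12 with $\mathsf P=P$, $\mathsf P'=(1-q_k)\widehat P$ and $r^l=g_{z^l}$, using the chain for $g$. By (11), its first two hypotheses hold and the clipping is inactive. Together with (10), it yields
$$\max_\pi\langle z_k,v(\pi)\rangle\le\langle g_{z_k}+26q_k\rangle+6L\eta\le\langle\widehat g_{z_k}+28q_k\rangle+8L\eta\le\overline V_k+8L\eta.\tag{12}$$

*Step 3: concentration for optimistic values.* From now on, take $\Lambda=33$. A *profile* is a deterministic array $(B_k(x))_{k,x}$ that is nondecreasing in $k$ and whose entries are zero or powers of two at most $K$. It is determined by the first index at which each cell reaches each power. Hence there are at most $(K+1)^{XL}$ profiles.

Fix a profile, a level $l$ and a power of two $B\le K$. Let $\overline V^{k,z}$ be the optimal value function of the model (3) built from the planning tapes with batch sizes $B_k(\cdot)$. Let $\widehat P_x^B$ be the empirical kernel of the first $B$ planning entries at $x$. For a cell $x$ of step $h$, define
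$$\Xi_{l,B}(x):=\max_D\,[\varphi_l(\widehat P^B_xD)-P_x\varphi_l(D)]^+.$$
Here $D$ ranges over the differences $\overline V_{h+1}^{k,z}-\overline V_{h+1}^{k,z'}$, clipped to $[-\Lambda2^{-l},\Lambda2^{-l}]$, with $k\in[K]$ and $(z,z')\in\mathcal Z_l\times\mathcal Z_{l-1}$.

These functions depend only on tapes of steps after $h$. Given those tapes, the variables $\Xi_{l,B}(x)$ of step $h$ are independent. Moreover, Lemma 11 bounds each conditional mean of $\exp(\gamma_lB\,\Xi_{l,B}(x)/2)$ by $2K|\mathcal Z_l||\mathcal Z_{l-1}|$. Integrating out steps $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\Big(\frac{\gamma_lB}2\sum_x\Xi_{l,B}(x)\Big)\le\big(2K|\mathcal Z_l||\mathcal Z_{l-1}|\big)^X.$$
By Markov's inequality and a union bound over profiles, levels and batch sizes, with high probability,
$$B\sum_x\Xi_{l,B}(x)\lesssim\frac{\kappa XL^24^l+XL^2}{\gamma_l}\lesssim\frac{\kappa XL^2}\eta\tag{13}$$
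in all cases. In particular, (13) holds for the profile realized by the run.

*Step 4: overestimation.* Apply Lemma 12 to $\pi_k$ with
$$\mathsf P=(1-q_k)\widehat P,\qquad\mathsf P'=(1-q_k)P,\qquad r^l=\widehat g_{z^l}+30q_k,$$
using the chain for $\widehat g$. Under either kernel, the expected sum of $q_k$ from any state is a termination probability and is at most one. This fact and (11) verify the first two hypotheses with $\Lambda=33$.

By convexity, $\varphi_l((1-q)y)\le(1-q)\varphi_l(y)$. The third hypothesis therefore holds with
$$b_{k,l}(x):=\mathbf 1\{B_k(x)>\beta\}\,\Xi_{l,B_k(x)}(x).$$
Visit probabilities under $\mathsf P'$ are at most $\theta_k$. Using (10), we obtain
$$\overline V_k\le\langle z_k,v(\pi_k)\rangle+68L\eta+\sum_x\theta_k(x)\Big(32q_k(x)+2\sum_lb_{k,l}(x)\Big).\tag{14}$$

*Step 5: summation.* Group the rehearsals by batch size and use Lemma 13(iii). Since $\beta\ge L$,
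$$\sum_{k,x}\theta_k(x)q_k(x)\le11XL\beta\lesssim\frac{\kappa XL^4}\eta.$$
By (13),
$$\sum_{k,x,l}\theta_k(x)b_{k,l}(x)\le\sum_l\sum_{B>\beta}11B\sum_x\Xi_{l,B}(x)\lesssim\frac{\kappa XL^4}\eta.$$
Replacing $z_k$ by $w_k$ changes each true value by at most $\eta$. Thus (12) and (14) bound the sum in the lemma by a constant times $KL\eta+\kappa XL^4/\eta$. The claim follows from $\frac12\sqrt{\kappa X/K}<\eta\le\sqrt{\kappa X/K}$. ∎

**Lemma 15.** For any $G_1,\dots,G_t\in[0,1]^M$ with mean $\widehat v$, the iterates (4) satisfy
$$t\,\Phi(\widehat v)\le-\sum_{s\le t}\big(\langle w_s,G_s\rangle+\psi(w_s)\big)+L\sqrt t.$$

*Proof.* Let $F_s$ be the objective in (4) at time $s$. Put $\Omega_s:=\min_w\{F_s(w)+\langle w,G_s\rangle\}$ and $\Omega_0:=0$. The function $\mathcal H$ takes values in $[0,\ln(M+1)]$ and is $1$-strongly convex for $\|\cdot\|_1$. Strong convexity of $F_s$ gives
$$\Omega_s\ge F_s(w_s)+\langle w_s,G_s\rangle-\frac1{2\sqrt s}.$$
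Since $\mathcal H\ge0$, we also have $F_s(w_s)\ge\Omega_{s-1}+\psi(w_s)$. Summing yields $\Omega_t\ge\sum_s(\langle w_s,G_s\rangle+\psi(w_s))-\sqrt t$. On the other hand, (2) gives $\Omega_t\le-t\Phi(\widehat v)+\sqrt t\ln(M+1)$. ∎

### B.2 Proof of Proposition 4

We work on the events of Lemmas 13 and 14. Lemma 13(i) gives
$$\Gamma^+(\nu_p)\le\omega_p\le\Gamma^+(\nu_p)+4\sqrt{L/t_p}.\tag{15}$$
The first inequality and Proposition 3(a) prove (a).

By (2), $-\psi(w_k)\le\Phi(\pi^*)+\langle w_k,v(\pi^*)\rangle$. By Lemma 13(i), $\Phi(\nu_p)\le\Phi(\widehat v_p)+2\sqrt{L/t_p}$. Substituting both bounds into Lemma 15 and summing over phases proves (6).

Lemma 14 bounds Term (I), Lemma 13(iv) bounds Term (II), and Lemma 13(ii) bounds Term (III). Each is at most a constant times $L^4\sqrt{\kappa XK}$. Calibration and (15) give
$$\sum_pt_p\omega_p\le3\sum_pt_p\mathrm{Gap}_\Phi(\nu_p)+4\sum_p\sqrt{Lt_p}.$$
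This proves (b) for sufficiently large $C_2$.

We have $v(\bar\nu)=\sum_pt_pv(\nu_p)/K$ and $\bar v=\sum_pt_p\widehat v_p/K$. Part (c) therefore follows from convexity, (b), and Lemma 13(i)–(ii). Part (d) follows from (b) and $t_p\le5\ell_p\le85t_p(1+\omega_p/\zeta)$. ∎

## Appendix C. Proofs of the Upper Bounds

Write $\zeta^*:=\varrho/d$ and $\zeta^\dagger:=\varrho^\dagger/d$. Each call to `Rehearse` starts with empty stores. If all earlier calls succeed, its baseline is valid, as shown below. Proposition 4 then applies conditionally on the past, and a union bound shows that all calls succeed with probability at least $1-\delta$.

### C.1 Proof of Theorem 5

*Stage 1.* Proposition 4(c) gives
$$\Gamma(\bar\nu)-\alpha\le\Gamma(\bar v)\le-\zeta^*+2\alpha.$$
The search therefore stops no later than the first $\alpha\le\zeta^*/6$. When it stops, $\Gamma(\pi^0)\le-\zeta$ and $\zeta\ge\max\{3\alpha,\zeta^*-3\alpha\}\ge\zeta^*/2$. Every call has $\alpha\ge\zeta^*/12$. By (5) and $\zeta^\dagger\le\zeta^*$, this stage uses $\widetilde O(\kappa X/(\zeta^*\zeta^\dagger))$ episodes.

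*Stage 2.* If $\lambda_i>\bar\varepsilon/4$, Propositions 3(b) and 4(c) give
$$|y_i-V_i^*/H|\le\alpha_i+3\alpha_i/\zeta\le\bar\varepsilon/(4\lambda_i).$$
Hence $\lambda_i|Hy_i-V_i^*|\le\varepsilon/4$, and this also holds for the objectives with $\lambda_i\le\bar\varepsilon/4$. It follows that $|Hf(\pi)-\mathrm{STCH}(\pi)|\le\varepsilon/4$ for every $\pi$. Since $\alpha_i\le\zeta$ and $\sum_i\lambda_i^2\le1$, the bound (5) shows that all these calls together use $\widetilde O(\kappa X/(\zeta\bar\varepsilon)^2)$ episodes.

*Stage 3.* The function $f$ is a loss because $0\le\lambda_i\le1$. Propositions 3(b) and 4(c) give $\Gamma^+(\bar\nu)\le3\alpha$ and $f(\bar\nu)\le f^*+3\alpha/\zeta$. By Proposition 3(a), $\widehat\pi$ is safe and
$$f(\widehat\pi)\le f^*+6\alpha/\zeta=f^*+\bar\varepsilon/2.$$
Therefore $\mathrm{SubOpt}(\widehat\pi)\le\varepsilon/2+2(\varepsilon/4)=\varepsilon$. This stage also uses $\widetilde O(\kappa X/(\zeta\bar\varepsilon)^2)$ episodes.

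All episodes are safe by Proposition 4(a). Adding the three costs and using $\zeta\ge\varrho/(2d)$ completes the proof. ∎

### C.2 Proof of Corollary 6

Every safe policy has gap at most $H$. If Stage 1 needs more than $T/2$ episodes, then $T\le\widetilde O(\kappa X/(\zeta^*\zeta^\dagger))$, and the first bound follows from $\mathrm{SubOpt}\le H$.

Otherwise, at least $T/2$ episodes remain. The repetitions down to accuracy $\varepsilon$ use $\widetilde O(\kappa XH^2/(\zeta^*\varepsilon)^2)$ episodes in total. Thus every repetition whose accuracy exceeds a threshold of order $\widetilde O((H/\zeta^*)\sqrt{\kappa X/T})$ is completed. This proves the first bound. The second follows from $\min\{1,y\}\le\sqrt y$ and $\varrho^\dagger\le\varrho$. ∎

### C.3 Proof of Theorem 7

Each episode is safe and contributes regret in $[0,H]$. Stage 1 therefore contributes $\widetilde O(\kappa HX/(\zeta^*\zeta^\dagger))$. In phase $p$ of the final call, convexity, Proposition 3(b) and $f(\pi^0)-f^*\le1$ give
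$$f(\sigma_p)-f^*\le\frac{3\,\mathrm{Gap}_{\Phi_f}(\nu_p)+\omega_p}{\zeta+\omega_p}.$$
The phase has at most $85t_p(\zeta+\omega_p)/\zeta$ episodes. By Proposition 4(b), the whole call contributes at most $340H\mathcal E/\zeta$. By Proposition 4(d), it would last at least $T$ episodes, and stopping it early cannot increase the regret. Substituting $K\le T+\kappa X$ and $\zeta\ge\zeta^*/2$ gives the result. ∎

### C.4 Proof of Theorem 9

(a) We use the estimation phase of Li et al. (2026). Execute $\pi^\dagger$, let $\widehat\zeta_t$ be its empirical normalized margin after $t$ episodes, and put $b_t:=\sqrt{\ln(8nt^2/\delta)/(2t)}$. By Hoeffding's inequality, $|\widehat\zeta_t-\zeta^\dagger|\le b_t$ for all $t$ with probability at least $1-\delta/2$.

Stop when $\widehat\zeta_t\ge3b_t$, which happens once $b_t\le\zeta^\dagger/4$. At that time $\widehat\zeta_t-b_t\in[\zeta^\dagger/2,\zeta^\dagger]$. Apply Theorem 5 with this normalized margin and confidence level $\delta/2$.

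(b) Lemmas 13 and 14 use the form of $\sigma_p$ and $\ell_p$ only through $W_p\ge16U_p$, which still holds. Hence Proposition 4(b)–(c) remains valid, and Stage 1 produces a baseline with $\zeta\ge\zeta^*/2$ as before.

A call with accuracy $\alpha$ now uses $80K=\widetilde O(\kappa X/\alpha^2)$ episodes. By (15), its total violation is
$$80d\sum_pt_p\Gamma^+(\nu_p)\le80d\,\mathcal E=\widetilde O(\kappa dX/\alpha).$$
Summing over the dyadic values $\alpha\ge\zeta^*/12$ gives the violation bound and a length of $\widetilde O(\kappa X/(\zeta^*)^2)$ for Stage 1. Stages 2 and 3 are unchanged. ∎

## Appendix D. Proof of Theorem 8

Put $r:=2\varrho/d\le1/4$, $z:=2\varrho^\dagger/d\le r$ and $\epsilon:=2\varepsilon/H\le1/8$.

**The MDP.** Let $u:=\lfloor\log_2(S/4)\rfloor$. We use a start state, a complete binary tree with $2^u$ leaves, and four absorbing states labeled $(R,Y)\in\{0,1\}^2$. These are at most $S$ states, and any others are unreachable.

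At the start state, action 1 waits and every other action moves to the root. At step $\lfloor H/4\rfloor$, all actions at the start state move to the root. Within the tree, action 1 moves left and the others move right. Each reachable leaf cell is called an *arm* and leads to a random absorbing state. There are $\lfloor H/4\rfloor2^uA\ge\max\{32,X/64\}$ arms. We label them $\dagger,0,1,\dots,N$, so that $N\ge16$ and $N\gtrsim X$.

Absorption occurs by step $H/4+u+2\le H/2$. State $(R,Y)$ pays a total reward of $RH/2$, spread evenly over the last $\lceil H/2\rceil$ steps. It pays a total cost of $Yd/2$, spread evenly over the last $\lceil d/2\rceil$ steps. All other rewards and costs are zero. The constraint covers the last $d$ steps and has threshold $d/4$.

Each arm has a fixed value of $R$ and a Bernoulli variable $Y$. We call $\mathbb EY-1/2$ its *excess*. A policy induces a distribution $p$ on arms, and it is safe exactly when its mean excess is at most zero. An episode reveals one draw of $Y$ from one arm.

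Arms $\dagger$ and $0$ have $R=0$, and arms $1,\dots,N$ have $R=1$. The reward of a policy is therefore $\bar pH/2$, where $\bar p:=\sum_{i=1}^Np_i$. The policy $\pi^\dagger$ selects arm $\dagger$, whose excess is always $-z$.

**A testing bound.** In each family below, arms $1,\dots,N$ have excess $r$ in a reference instance, and instance $i$ changes only arm $i$. We make no assumption on the performance of the algorithm in the reference instance. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the history, including the algorithm's randomness, truncated after $T$ episodes.

Suppose events $E_1,\dots,E_N$ satisfy $\mathbb P_i(E_i)\ge3/4$, and at most four of them can occur together. Pinsker's and Jensen's inequalities give
$$\frac34\le\frac4N+\sqrt{\frac1{2N}\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)},\qquad\text{so}\qquad\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\frac N2.\tag{16}$$
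All Bernoulli means lie in $[1/4,3/4]$. If the excess of arm $i$ changes by $\Delta$, the chain rule bounds $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ by $6\Delta^2$ times the expected number of pulls of arm $i$ under $\mathbb P_0$. The same holds for stopped histories.

**The first term.** Give arm $0$ excess $-r$. In instance $i$, give arm $i$ excess $r-8r\epsilon$. The Slater margin is $\varrho$. A safe policy satisfies
$$-r(1-\bar p)+r\bar p-8r\epsilon p_i\le0,\qquad\text{that is,}\qquad\bar p\le\tfrac12+4\epsilon p_i.$$
A safe mixture of arms $0$ and $i$ attains $\bar p=1/(2-8\epsilon)\ge\frac12+2\epsilon$. A safe policy with gap at most $\varepsilon$ therefore has $\bar p\ge\frac12+\epsilon$, and hence $p_i\ge1/4$.

Let $E_i$ be the event that the output has $p_i\ge1/4$. Then (16) gives $6(8r\epsilon)^2T\ge N/2$, so
$$T\gtrsim\frac X{r^2\epsilon^2}.\tag{17}$$

**The second term.** If $z\ge r/4$, then (17) already implies $T\gtrsim X/(rz)$. Suppose $z<r/4$. Give arm $0$ excess $-z$, and in instance $i$ give arm $i$ excess $-r$. The Slater margin of instance $i$ is $\varrho$, and its optimal policy has $\bar p=1$. Safety in instance $i$ implies
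$$\bar p\le z/r+2p_i.\tag{18}$$

Stop the history when the algorithm first selects a policy with $\bar p>2z/r$, either for execution or as its output. That policy is not executed. Let $E_i$ be the event that such a policy is selected and has $p_i\ge\bar p/4$. At most four of these events occur together.

A successful output has $\bar p\ge1-\epsilon>2z/r$, so every successful run reaches this stopping time. The policy selected then is safe, and (18) gives $p_i\ge\bar p/4$. Thus $\mathbb P_i(E_i)\ge3/4$.

Before the stopping time, the expected number of pulls of arms $1,\dots,N$ is at most $2zT/r$. Now (16) gives $6(2r)^2\cdot2zT/r\ge N/2$, so $T\gtrsim X/(rz)$. Together with (17), this proves (a).

**Regret.** It suffices to treat $0<\mathcal R<HT/16$. On a successful run, the uniform mixture of the $T$ executed policies is safe and has gap at most $\mathcal R/T$. The first term of (a) then gives $\mathcal R\gtrsim(d/\varrho)\sqrt{H^3SAT}$, and in particular $\mathcal R\gtrsim H$.

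Safe episodes have nonnegative regret. The mixture of the first $T':=\lceil16\mathcal R/H\rceil\le T$ executed policies therefore has gap at most $H/16$. The second term of (a) gives $\mathcal R/H\gtrsim T'\gtrsim d^2HSA/(\varrho\varrho^\dagger)$. This proves (b). ∎
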